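\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nikodym sets and convex pavings]{Nikodym sets and the convex pavings of optimal martingale transports}
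\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghoussoub, Kim and Lim split an optimal martingale transport in $\R^d$ along a paving by convex cells. They observed that in $\R^3$ the cells can be segments on which an absolutely continuous initial law disintegrates into Dirac masses. We show that this can happen on cells of codimension $m$ whenever $m<d\le m(m+1)/2$, hence on cells of dimension $d-O(\sqrt d)$. More generally, let $2\le m<d$. Every absolutely continuous law with finite second moment admits, for a suitable target, a plan maximizing $\mathbb E|X-Y|$ whose cells have codimension $m$ and whose conditional measures lie on affine subspaces of dimension $\max\{0,d-m(m+1)/2\}$. This dimension cannot be lowered for Borel pavings whose cells have equal or disjoint affine hulls. When $m=2$, it cannot be lowered for any Borel paving. The construction rests on a sharp theorem of Nikodym type: pairwise disjoint affine planes of codimension $m$ can be placed through almost all points of $\R^d$, one for each point, if and only if $d\le m(m+1)/2$.
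\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For probability measures $\mu,\nu$ on $\R^d$, let $MT(\mu,\nu)$ be the set of laws of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\mathbb E[Y|X]=X$. This paper concerns the geometry of solutions to the problem
\begin{equation}\label{MOT}
\text{Maximize}\quad\int|x-y|\,d\pi(x,y)\quad\text{over}\quad\pi\in MT(\mu,\nu).
\end{equation}
Ghoussoub, Kim and Lim \cite{GKL} showed that a suitable set carrying an optimal plan splits along a family of disjoint convex cells, its \emph{irreducible convex paving}, and that dual functions exist on each cell. Structural information comes from differentiating these functions, so it holds almost everywhere for the Lebesgue measure \emph{of the cell}. To use it when $\mu\ll\cL^d$, one needs to know how singular the conditional measures $\mu_C$ of $\mu$ on the cells $C$ can be.

Absolute continuity of $\mu_C$ is a hypothesis in \cite[Theorem 9.1(4)]{GKL}. De March \cite[Assumption 2.1]{DM} makes the same hypothesis for the paving of De March and Touzi \cite{DMT} (see also Ob{\l}\'oj and Siorpaes \cite{OS}). It is automatic for cells of codimension zero or one \cite[Section 8 and Appendix C]{GKL}, and for the faces of a convex function, by a theorem of Caravenna and Daneri \cite{CD}. It can fail for segments in $\R^3$, because of the following descendant of an example of Larman \cite{La}.

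\begin{theorem}[Ambrosio--Kirchheim--Pratelli \cite{AKP}]\label{th:AKP}
There is a Borel subset of full measure of a cube in $\R^3$ whose points can be assigned, in a Borel way, open segments passing through them and traversing the cube, so that distinct points receive disjoint segments.
\end{theorem}

In \cite[Example 9.3]{GKL}, these segments are turned into a solution of \eqref{MOT} for which every $\mu_C$ is a Dirac mass. Products of this example give Dirac masses on cells of dimension up to $d/3$. Large cells are much harder to keep disjoint. Once their dimension reaches $d/2$, two cells can meet transversally, and such an intersection survives every small perturbation. This leads to the following question.

\medskip
\noindent{\bf Question:} {\it If $\mu\ll\cL^d$ and the cells have codimension $m$, how small can the dimension of the measures $\mu_C$ be?}
\medskip

We construct solutions of \eqref{MOT} for which this dimension is only
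\begin{equation}\label{ell}
\ell(d,m):=\max\Big\{0,\ d-\frac{m(m+1)}2\Big\}.
\end{equation}
Dirac masses therefore occur on cells whose codimension is about $\sqrt{2d}$. We also prove the matching lower bound in two situations: in every codimension if the affine hulls of the cells are equal or disjoint, and in codimension two for arbitrary Borel pavings. For arbitrary Borel pavings of codimension $m\ge3$, the lower bound remains open. The first undecided case is $d=7$, $m=3$.

Without the disjointness requirement, Nikodym sets exist for planes of every dimension. This is due to Falconer \cite{Fa}, and Chang, Cs\"ornyei, H\'era and Keleti \cite{CCHK} proved that such sets are typical. Our use of Baire category follows the example of that paper and of K\"orner \cite{Ko}. Coen, Gillman, Keleti, King and Zhu \cite{CGKKZ} construct large families of disjoint planes for a different purpose, namely to make the Hausdorff dimension of their union small. We know of no earlier example with Dirac conditional measures on cells of dimension at least $d/2$, and of no earlier lower bound for general pavings of codimension two.

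The results are stated precisely in Section \ref{s:main}. The disjoint planes are constructed in Section \ref{s:nik}, and the martingale plans in Section \ref{s:plans}. Sections \ref{s:hulls} and \ref{s:two} contain the two lower bounds. A planar lemma is proved in the appendix.

\section{Main results}\label{s:main}

We write $|A|$ for the Lebesgue measure of a set $A$, $\cH^\ell$ for Hausdorff measure, and $IC(A)$ for the relative interior of the convex hull of $A$. A \emph{plane} is an affine subspace of any dimension. The first result involves no transport.

\begin{theorem}[\bf Nikodym sets with disjoint planes]\label{th:nik}
For $1\le m<d$, the following are equivalent.
\begin{enumerate}
\item $d\le m(m+1)/2$.
\item There are a Borel set $E\subset\R^d$ with $|\R^d\setminus E|=0$ and a Borel family $(P_x)_{x\in E}$ of planes of codimension $m$ such that $x\in P_x$, and $P_x\cap P_{x'}=\emptyset$ for $x\ne x'$.
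\item There are a Borel set $E$ with $|E|>0$ and a family of planes as in {\rm(2)}, not necessarily measurable.
\end{enumerate}
\end{theorem}

We recall some notions from \cite{GKL}. A Borel set $\Gamma\subset\R^d\times\R^d$, with fibers $\Gamma_x$ and first projection $X_\Gamma$, is \emph{martingale supporting} if $x\in IC(\Gamma_x)$ for all $x\in X_\Gamma$. It is a \emph{contact layer} for \eqref{MOT} if there are measurable functions $\alpha,\beta,\gamma$ with
\[
|x-y|\le\beta(y)-\alpha(x)-\gamma(x)\cdot(y-x)
\]
on the product of the two projections of $\Gamma$, and with equality on $\Gamma$. A \emph{convex paving for $\Gamma$} is a cover of $X_\Gamma$ by disjoint relatively open convex sets, each meeting $X_\Gamma$, such that a member which meets some $IC(\Gamma_x)$ contains it. It is \emph{irreducible} if each of its members lies inside every member of another convex paving for $\Gamma$ that it meets. Our lower bounds will use only the following features of a paving.

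\begin{definition}
A \emph{Borel paving of codimension $m$} of a Borel set $X\subset\R^d$ assigns to each $x\in X$ a relatively open convex set $C(x)\ni x$ of dimension $d-m$, called a \emph{cell}, so that any two cells are equal or disjoint, and $x\mapsto\dist(z,C(x))$ is Borel for every $z\in\R^d$. The paving is \emph{extendable} if the affine hulls of any two cells are equal or disjoint.
\end{definition}

A cell is determined by its distances to the rational points. A probability measure $\mu$ on $X$ therefore disintegrates along the cells into probability measures $\mu_C$, with $\mu_C(C\cap X)=1$ for almost every $C$.

\begin{theorem}[\bf Optimal plans with singular conditional measures]\label{th:plans}
Let $2\le m<d$, and let $\mu\ll\cL^d$ be a probability measure with finite second moment. There exist a probability measure $\nu$, a solution $\pi\in MT(\mu,\nu)$ of \eqref{MOT}, and a martingale supporting contact layer $\Gamma$ with $\Gamma_x=\supp\pi_x$ for $\mu$-a.e.\ $x$, such that:
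\begin{enumerate}
\item the irreducible convex paving for $\Gamma$ is an extendable Borel paving of $X_\Gamma$ of codimension $m$;
\item each cell meets $X_\Gamma$ in a plane of dimension $\ell(d,m)$.
\end{enumerate}
In particular, if $d\le m(m+1)/2$, then almost every $\mu_C$ is a Dirac mass.
\end{theorem}

\begin{theorem}[\bf Lower bound on the dimension]\label{th:lower}
Consider a Borel paving of codimension $m$ of a set $X\subset\R^d$, and a probability measure $\mu\ll\cL^d$ on $X$. Assume that
\begin{enumerate}
\item the paving is extendable, or
\item $m=2$.
\end{enumerate}
Then $\mu_C\ll\cH^{\ell(d,m)}$ for almost every cell $C$.
\end{theorem}

In codimension two the answer to the Question is thus exactly $d-3$: the conditional measures can lose one dimension with respect to their cells, and never more. In low dimensions we obtain a complete list of the cases in which they can collapse to points.

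\begin{corollary}
Let $1\le m<d\le6$. There exist a probability measure $\mu\ll\cL^d$ and a Borel paving of codimension $m$ along which $\mu$ disintegrates into Dirac masses if and only if $d\le m(m+1)/2$.
\end{corollary}

\begin{proof}
If $d\le m(m+1)/2$, then $m\ge2$ and Theorem \ref{th:plans} applies. Otherwise, either $m=2$ and $d\ge4$, or $m=1$. Theorem \ref{th:lower} excludes the first case. It also excludes the second, because the product of such a paving with itself has codimension two in $\R^{2d}$.
\end{proof}

\begin{example}
Dirac masses can occur on $3$-dimensional cells in $\R^6$, and on $45$-dimensional cells in $\R^{55}$. They cannot occur on $2$-dimensional cells in $\R^4$.
\end{example}

\begin{remark}
The kernels $\pi_x$ in Theorem \ref{th:plans} are carried by spheres, so they satisfy the extreme point property of \cite[Conjecture 1]{GKL}. What the theorem limits is the information available from a cell-by-cell analysis. It concerns the paving attached to one plan, and makes no claim about the paving of \cite{DMT,OS}, which is common to all plans with given marginals.
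\end{remark}

\section{Nikodym sets with disjoint planes}\label{s:nik}

We prove that (1) implies (2) in Theorem \ref{th:nik}. Let $2\le m<d\le m(m+1)/2$. Identify $\R^d$ with a linear space $\cS$ of symmetric $m\times m$ matrices that contains all the matrices $e_1z^T+ze_1^T$, $z\in\R^m$. Set
\[
U=\{u\in\R^m:\ u_1=1\}.
\]
For $u\in U$, the map $z\mapsto(e_1z^T+ze_1^T)u=z+(z\cdot u)e_1$ is injective. Hence $S\mapsto Su$ maps $\cS$ onto $\R^m$. Preimages of null sets under this map are null, and
\[
P(S,u):=\{M\in\cS:\ Mu=Su\}
\]
is a plane of codimension $m$ through $S$. If $M\in P(S,u)\cap P(T,u')$, then $u'\cdot Su=u'\cdot Mu=u\cdot Mu'=u\cdot Tu'$. Consequently,
\begin{equation}\label{crit}
u'\cdot(S-T)u\ne0\quad\Longrightarrow\quad P(S,u)\cap P(T,u')=\emptyset.
\end{equation}
However large the planes are, a single scalar inequality keeps them apart. This reflects the classical fact that any two tangent spaces of the Veronese variety meet.

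Let $\rho$ be a nondegenerate Gaussian measure on $\cS$. Let $L^0$ be the complete metric space of Borel maps $u:\cS\to U$, modulo null sets, under convergence in $\rho$-measure. The first lemma is a generic form of the Nikodym theorem for hyperplanes; compare \cite{Fa,CCHK}.

\begin{lemma}\label{lem:onesided}
For each $a\in U$ there is a residual set $\cR_a\subset L^0$ with the following property. For $u\in\cR_a$ there are Borel sets $E\subset\cS$ and $Z\subset\R^m$, with $\rho(E)=1$ and $|Z|=0$, such that
\[
S\in E,\quad b\ne Sa,\quad u(S)\cdot(b-Sa)=0\quad\Longrightarrow\quad b\in Z.
\]
\end{lemma}

\begin{proof}
Fix $i\in\{2,\dots,m\}$, an integer $N$, and disjoint compact intervals $I,J$ with rational endpoints. Put
\[
A=\{S:\ |S|\le N,\ (Sa)_i\in I\},\qquad D=\{b:\ |b|\le N,\ b_i\in J\}.
\]
Let $\cG_\eps$ consist of those $u$ for which there are a Borel set $A'\subset A$ and an open set $Z'\subset\R^m$ with $\rho(A\setminus A')<\eps$, $|Z'|<\eps$, and
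\[
\inf\{|u(S)\cdot(b-Sa)|:\ S\in A',\ b\in D\setminus Z'\}>0.
\]
This set is open, since $b-Sa$ is bounded on $A\times D$.

To prove density, start from a map with finitely many values. On the part of $A$ where its value is $w$, replace it by
\[
u(S)=w-p\big((Sa)_i,\,w\cdot Sa\big)\,e_i,
\]
where $p$ is the small function given by Lemma \ref{lem:planar}. The equation $u(S)\cdot(b-Sa)=0$ becomes
\[
w\cdot b=w\cdot Sa+p\,\big(b_i-(Sa)_i\big).
\]
Since $(w\cdot b,b_2,\dots,b_m)$ are linear coordinates, Lemma \ref{lem:planar} confines all its solutions $b\in D$ to a compact set of arbitrarily small measure. Take for $Z'$ a small open neighborhood of the union of these finitely many compact sets. Take for $A'$ a large compact set on which $u$ is continuous. By compactness, $u\in\cG_\eps$.

Suppose $u\in\bigcap_n\cG_{2^{-n}}$, with sets $A'_n$ and $Z'_n$. Almost every $S\in A$ belongs to $\liminf A'_n$. For such $S$, every solution $b\in D$ belongs to the null set $\liminf Z_n'$. Finally, since $u_1=1$, a solution $b\ne Sa$ must satisfy $b_i\ne(Sa)_i$ for some $i\ge2$. It therefore suffices to intersect over the countably many choices of $(i,N,I,J)$.
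\end{proof}

We apply this lemma twice. The first application moves the planes of one region off the base points of another region. The second moves the planes of that other region off the planes of the first.

\begin{proposition}\label{prop:generic}
For a residual set of $u\in L^0$, there is a Borel set $E\subset\cS$ of full measure such that
\[
F_u(S,T):=u(T)\cdot(S-T)u(S)\ne0\qquad\text{for all distinct }S,T\in E.
\]
\end{proposition}

\begin{proof}
Let $A,B\subset\cS$ be closed balls such that $Aa\cap Ba=\emptyset$ for some $a\in U$. Since $U$ spans $\R^m$, countably many such products $A\times B$ cover $\{S\ne T\}$. Let $\cG_\eps(A,B)$ consist of those $u$ for which there are compact sets $A'\subset A$ and $B'\subset B$ such that
\[
\rho(A\setminus A')+\rho(B\setminus B')<\eps,
\]
$u$ is continuous on $A'\cup B'$, and $F_u\ne0$ on $A'\times B'$. For such sets, $u$ is bounded and $|F_u|$ is bounded below. Lusin's theorem then shows that $\cG_\eps(A,B)$ is open. We prove density by perturbing an arbitrary $u\in\cR_a$. Let $E,Z$ be its sets from Lemma \ref{lem:onesided}.

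Choose compact sets $A_1\subset A\cap E$ and $B_1\subset\{T\in B:Ta\notin Z\}$, with $u$ continuous on $A_1$ and $\rho(A\setminus A_1)+\rho(B\setminus B_1)<\eps$. On $A_1\times B_1$ we have
\[
a\cdot(T-S)u(S)=u(S)\cdot(Ta-Sa)\ne0.
\]
By compactness, this persists when we replace $u$ on $A_1$ by a uniformly close Borel map with finitely many values $a_1,\dots,a_N\in U$. After this change,
\begin{equation}\label{offbase}
S\in A_1,\quad u(S)=a_j,\quad T\in B_1\quad\Longrightarrow\quad Sa_j\ne Ta_j.
\end{equation}

Next replace $u$ on $B$, which is disjoint from $A$, by the restriction of a nearby element of $\bigcap_j\cR_{a_j}$. Let $E_j,Z_j$ be the corresponding sets. Suppose that $T\in B_1\cap\bigcap_jE_j$, that $S\in A_1$ with $u(S)=a_j$, and that
\[
F_u(S,T)=u(T)\cdot(Sa_j-Ta_j)=0.
\]
By \eqref{offbase} and Lemma \ref{lem:onesided}, $Sa_j\in Z_j$. This happens only for a null set of $S$. After discarding null sets from $A_1$ and $B_1$ and applying Lusin's theorem, we see that the modified map belongs to $\cG_\eps(A,B)$.

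Finally, let $u\in\bigcap_n\cG_{2^{-n}}(A,B)$, with sets $A_n'$ and $B_n'$. Then $F_u\ne0$ on $\liminf A'_n\times\liminf B_n'$, and these two sets have full measure in $A$ and $B$. Intersecting over the countably many pairs $(A,B)$ completes the proof.
\end{proof}

By \eqref{crit}, the planes $P(S,u(S))$, $S\in E$, are pairwise disjoint. Thus (1) implies (2) in Theorem \ref{th:nik}. Clearly (2) implies (3). The last implication is proved in Section \ref{s:hulls}.

\section{Optimal plans with singular conditional measures}\label{s:plans}

We pass from planes to martingales by means of increments of constant length, as in \cite[Example 9.3]{GKL}.

\begin{proof}[\bf Proof of Theorem \ref{th:plans}]
Let $\ell=\ell(d,m)$, so that $m<d-\ell\le m(m+1)/2$. Section \ref{s:nik} provides a set $E\subset\R^{d-\ell}$ of full measure and disjoint planes $(P_S)_{S\in E}$ of codimension $m$. For $x=(S,z)\in E\times\R^\ell$, set
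\[
\Gamma_x=\{y\in P_S\times\R^\ell:\ |y-x|=1\},
\]
and let $\pi_x$ be the uniform probability on this sphere. The set $\Gamma$ is Borel and martingale supporting. The measure $\pi=\mu\otimes\pi_x$ is a martingale plan. Its second marginal $\nu$ satisfies $\int|y|^2d\nu-\int|x|^2d\mu=1$. We have
\[
|x-y|\le\tfrac12|x-y|^2+\tfrac12=\tfrac12|y|^2-\tfrac12(|x|^2-1)-x\cdot(y-x),
\]
with equality on $\Gamma$. So $\Gamma$ is a contact layer. Integrating, we see that every plan in $MT(\mu,\nu)$ has cost at most $1$, which is the cost of $\pi$.

For $S\in E$, let
\[
C_S=\{S'\in P_S:\ |S'-S|<1\}\times\R^\ell=\bigcup_{z\in\R^\ell}IC(\Gamma_{(S,z)}).
\]
These sets form a convex paving for $\Gamma$. It is Borel and extendable, it has codimension $m$, and $C_S\cap X_\Gamma=\{S\}\times\R^\ell$. If a member of another convex paving for $\Gamma$ meets $C_S$, it contains one of the balls $IC(\Gamma_{(S,z)})$. Any two of these balls are joined by a finite chain of overlapping ones, so that member contains $C_S$. The paving is therefore irreducible.
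\end{proof}

\section{When the affine hulls of the cells are disjoint}\label{s:hulls}

Both parts of Theorem \ref{th:lower} are trivial when $\ell(d,m)=0$. Otherwise they reduce to a statement about sets.

\begin{lemma}\label{lem:density}
Consider a Borel paving of $X$ and an integer $\ell\ge1$. Suppose that every Borel subset of $X$ that meets each cell in an $\cH^\ell$-null set is Lebesgue null. Then, for every probability measure $\mu\ll\cL^d$ on $X$, we have $\mu_C\ll\cH^\ell$ for almost every $C$.
\end{lemma}

\begin{proof}
We use two standard facts about a finite Borel measure $\sigma$ \cite[Theorem 6.9]{Ma}. Its upper density $\limsup_{r\to0}r^{-\ell}\sigma(B(x,r))$ is finite for $\cH^\ell$-a.e.\ $x$. If this density is finite for $\sigma$-a.e.\ $x$, then $\sigma\ll\cH^\ell$. By the first fact, the Borel set
\[
\{x\in X:\ \limsup_n n^\ell\mu_{C(x)}(B(x,1/n))=\infty\}
\]
meets each cell in an $\cH^\ell$-null set. It is therefore $\mu$-null, and the second fact applies to almost every $\mu_C$.
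\end{proof}

\begin{proposition}\label{prop:hulls}
Let $E\subset\R^n$ be a Borel set of positive measure, covered by pairwise disjoint planes of codimension at most $m$. Then one of them contains a plane $F$, of codimension at most $m(m+1)/2$ in $\R^n$, with $\cH^{\dim F}(E\cap F)>0$.
\end{proposition}

\begin{proof}
We use induction on $m$. If one of the planes is $\R^n$, as it is when $m=0$, take $F=\R^n$. Otherwise fix one plane, with direction space $V_1$. The direction space $V$ of any plane of the family satisfies $V+V_1\ne\R^n$, since two planes whose directions span $\R^n$ must meet. Hence
\[
\dim V_1-\dim(V\cap V_1)=\dim(V+V_1)-\dim V\le m-1.
\]
By Fubini's theorem, $E$ has positive measure in some translate $F_1$ of $V_1$. The nonempty traces of the planes on $F_1$ are disjoint, cover $E\cap F_1$, and have codimension at most $m-1$ in $F_1$. The induction hypothesis in $F_1$ gives a plane $F$ of codimension at most $m+m(m-1)/2$ in $\R^n$.
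\end{proof}

If $d>m(m+1)/2$, then $\dim F\ge1$, so one of the planes contains infinitely many points of $E$. Thus (3) implies (1), and Theorem \ref{th:nik} is proved.

\begin{proof}[\bf Proof of Theorem \ref{th:lower}(1)]
Let $\ell=\ell(d,m)\ge1$. At most countably many cells share a given affine hull. A Borel set $E\subset X$ that meets each cell in an $\cH^\ell$-null set therefore meets each hull in an $\cH^\ell$-null set. By Proposition \ref{prop:hulls}, $|E|=0$. Now apply Lemma \ref{lem:density}.
\end{proof}

\section{Arbitrary pavings of codimension two}\label{s:two}

The hulls of disjoint cells may well be transversal, so the preceding argument does not apply to general pavings. We shall instead prove the following local statement in $\R^4=\R^2\times\R^2$. Here $B_r$ is the closed ball of radius $r$ about the origin of $\R^4$, and $DP$ is the linear part of an affine map $P$.

\begin{proposition}\label{prop:local}
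There are absolute constants $R,\eta>0$ with the following property. Let $E\subset B_3$ be compact. Let $x\mapsto P_x$ be a continuous map from $E$ to the affine maps $\R^2\to\R^2$, with $|DP_x|\le1$ and $x=(t_x,P_x(t_x))$. Assume that, for all $x,x'\in E$:
\begin{enumerate}
\item[(D)] $P_x-P_{x'}$ either vanishes identically or has no zero in $\{|t|\le R\}$;
\item[(N)] $\cH^1(E\cap\operatorname{graph}P_x)=0$.
\end{enumerate}
Then $|B_3\setminus E|\ge\eta$.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{th:lower}(2), assuming Proposition \ref{prop:local}]
Let $d\ge4$. By Lemma \ref{lem:density}, we must exclude a Borel set $E\subset X$ with $|E|>0$ that meets each cell in an $\cH^{d-3}$-null set.

The projections of the rational points onto $\overline{C(x)}$ are Borel in $x$ and dense in $\overline{C(x)}$. Hence the direction space $V_x$ of $C(x)$ is Borel in $x$, and so is the distance from $x$ to the relative boundary of $C(x)$. Passing to a subset, we may assume that $E$ is compact, that $V_x$ is continuous on $E$, and that for some $r_0>\operatorname{diam}E$,
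\[
(x+V_x)\cap B(x,r_0)\subset C(x)\qquad\text{for all }x\in E.
\]
In particular $\cH^{d-3}(E\cap(x+V_x))=0$.

Fix $x\in E$, and let $W$ be a uniformly distributed $4$-dimensional linear subspace of $\R^d$. Then $W\cap V_x$ is almost surely $2$-dimensional, and it is uniformly distributed in $V_x$. It meets a ball of radius $r$ in $V_x$, at a fixed distance from the origin, with probability $O(r^{d-4})$. Covering $E\cap(x+V_x)$ away from $x$ by balls with $\sum r_i^{d-3}$ small, we find that almost surely
\begin{equation}\label{slice}
\dim(W\cap V_x)=2\quad\text{and}\quad\cH^1\big(E\cap(x+W\cap V_x)\big)=0.
\end{equation}
This condition is Borel in $(x,W)$, because the one-dimensional Hausdorff content of the compact set in \eqref{slice} is upper semicontinuous in $(x,W)$. By Fubini's theorem, there are a subspace $W$ and a translate of it in which the points satisfying \eqref{slice} have positive measure.

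Choose a compact set of such points, of positive measure, on which the spaces $W\cap V_x$ are graphs of slope at most $1$ over a fixed $2$-plane. Dilate it by a large factor about a density point, and intersect with $B_3$. The resulting set satisfies (N). It satisfies (D) because the graphs over $\{|t|\le R\}$ now lie inside the dilated cells. It misses less than $\eta$ of $B_3$, which contradicts Proposition \ref{prop:local}.
\end{proof}

To prove Proposition \ref{prop:local}, we attach to each point a thin convex box of fixed length that lies close to its plane. By (N), these boxes lie mostly outside $E$. The work is to choose their shapes so that a Vitali covering argument applies.

Throughout, $R$ is large, and the constants in $\lesssim$ and $O(\cdot)$ are absolute and independent of $R$. Put $K=\{P_x:x\in E\}$ and $E_1=E\cap B_1$. Let $Q\in K-K$, let $(h,g)$ be its coordinates in \emph{any} basis of the target, and let $|t|\le R/2$. Then
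\begin{equation}\label{sv}
|p\nabla h+q\nabla g|\le\frac2R\,|(h(t),g(t))|\qquad\text{for some unit vector }(p,q).
\end{equation}
Indeed, otherwise $DQ$ is invertible and $Q$ vanishes within distance $R/2$ of $t$, contrary to (D).

\subsection{Adapted norms and the choice of scale}

For $x\in E_1$, $0<\delta\le1$ and $s>0$, define
\[
\cQ_x(\delta)=\Big\{Q\in K-P_x:\ \min_{|t|\le R/2}|Q(t)|\le\delta\Big\},\qquad
N_s(\tau)=\sup_{Q\in\cQ_x(\delta)}\frac{|DQ\,\tau|}{s+|Q(t_x)|}.
\]
The seminorm $N_s$ is continuous and nonincreasing in $s$. From now on, $s=s_x(\delta)$ is the least $s\ge\delta$ such that $\min_{|e|=1}N_s(e)\le1$. We set
\[
\|\tau\|=\max\{|\tau|,N_s(\tau)\},
\]
and write $\|\cdot\|_*$ for the dual norm, so that $\|\cdot\|_*\le|\cdot|$. There is a vector $e$ with $|e|=\|e\|=1$. If $s>\delta$, then $\|\cdot\|=N_s$.

By (D) and the compactness of $K$, the supremum of $|DQ|$ over $Q\in\cQ_x(\delta)$ and $x\in E_1$ tends to zero with $\delta$. Hence
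\begin{equation}\label{ssmall}
\sup_{x\in E_1}s_x(\delta)\to0\qquad\text{as }\delta\to0.
\end{equation}
Since $|DQ|\le2$, we also have $s\le2$ and
\begin{equation}\label{range}
\delta|\tau|\le s\|\tau\|\le2|\tau|.
\end{equation}

\begin{lemma}\label{lem:scale}
There are constants $A_L$, depending only on $L$, and there are arbitrarily small $\delta$, for which some set $E_2\subset E_1$ of outer measure at least $|E_1|/2$ has the following property. If $x\in E_2$, $1\le L\le1/(2\delta)$, $Q\in\cQ_x(L\delta)$ and $\|t-t_x\|\le1/A_L$, then
\[
|DQ\,\tau|\le A_L\big(s+|Q(t)|\big)\|\tau\|\qquad\text{for all }\tau.
\]
Here $s$ and $\|\cdot\|$ are those of $x$ at scale $\delta$.
\end{lemma}

\begin{proof}
Both $\cQ_x(\delta)$ and $s_x(\delta)$ are nondecreasing in $\delta$, and hence so is the norm $s\|\cdot\|$. Let $2^{f(j)}$ be the area of its unit ball for $\delta=2^{-j}$. Then $f$ is nondecreasing, and $f(n)-f(0)\le4n$ for $n\ge1$, by \eqref{range}.

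Call $j\le n$ \emph{bad} for $x$ if $f(j)-f(i)>16(j-i)$ for some $0\le i<j$. Take the largest bad $j$ with its interval $(i,j]$, then the largest bad index not exceeding $i$, and so on. These disjoint intervals cover the bad indices, so there are at most $n/4$ bad indices. Take $n$ even and average over $n/2<j\le n$. We obtain a $j$ in this range that is not bad for any point of a set $E_2$ of outer measure at least $|E_1|/2$. Let $\delta=2^{-j}$.

After rounding up, we may assume that $L\le1/\delta$ is a power of two. Let $s_L$ and $\|\cdot\|_L$ refer to the scale $L\delta$. Symmetric planar convex bodies $T_1\subset T_2$ satisfy $T_2\subset2(|T_2|/|T_1|)T_1$. For $x\in E_2$, this gives $s_L\|\tau\|_L\le2L^{16}s\|\tau\|$. Taking $\tau=e$ yields $s_L\le2L^{16}s$, and $s_L\ge s$ yields $\|\tau\|_L\le2L^{16}\|\tau\|$. Thus
\[
|DQ\,\tau|\le4L^{32}\big(s+|Q(t_x)|\big)\|\tau\|\qquad\text{for }Q\in\cQ_x(L\delta).
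\]
If $\|t-t_x\|\le1/(8L^{32})$, this implies $s+|Q(t_x)|\le2(s+|Q(t)|)$, and the lemma follows.
\end{proof}

\subsection{Three planes determine a hyperplane}

By \eqref{sv}, each $Q\in\cQ_x(\delta)$ can be written as
\begin{equation}\label{flat}
Q=k\,u+r\,u^\perp,\qquad|\nabla r|\le2\delta/R,\qquad|r|\le4\delta\ \text{ on }\{|t|\le R\},
\end{equation}
where $u$ is a unit vector and $k,r$ are affine functions. With $w:=s+|Q(t_x)|$, we have
\[
\|\nabla k\|_*\le w,\qquad|k(t)|\le w(1+\|t-t_x\|).
\]
Since $\nabla r$ is small, the definition of $N_s$ gives
\begin{equation}\label{witness}
N_s(\tau)\ge|\tau|\quad\Longrightarrow\quad|\nabla k\cdot\tau|\ge\tfrac13w\|\tau\|\ \text{ for some }Q\in\cQ_x(\delta).
\end{equation}

\begin{lemma}\label{lem:three}
If $s>\delta$, there are $Q_1,Q_2\in\cQ_x(\delta)$, with data $k_i,r_i,u_i,w_i$ as above, and a unit vector $v$, such that
\begin{equation}\label{span}
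\max_{i=1,2}\frac{|\nabla k_i\cdot\tau|}{w_i}\ge\frac{\|\tau\|}{15}\quad\text{for all }\tau,\qquad|u_i-v|\lesssim\frac{\delta}{Rw_i}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $Q_1$ by \eqref{witness} for some $\tau_1$ with $\|\tau_1\|=1$. Then choose $Q_2$ by \eqref{witness} for a vector $\tau_2$ with $\|\tau_2\|=1$ and $\nabla k_1\cdot\tau_2=0$. Let $\tau=\lambda_1\tau_1+\lambda_2\tau_2$, and let $M$ be the maximum in \eqref{span}. Then $|\lambda_1|\le3M$ and $|\lambda_2|\le3(M+|\lambda_1|)\le12M$. This proves the first inequality.

It follows that $k_1$ and $k_2$ have a common zero $t_0$ with $\|t_0-t_x\|\le15$. There $|Q_1-Q_2|\le8\delta$. By \eqref{sv} and \eqref{flat}, some unit vector $\xi$ satisfies
\[
|(\xi\cdot u_1)\nabla k_1-(\xi\cdot u_2)\nabla k_2|\le20\delta/R.
\]
The basis dual to $(\nabla k_1/w_1,\nabla k_2/w_2)$ consists of vectors of length at most $15$. Evaluating on it gives $|\xi\cdot u_i|\le300\delta/(Rw_i)$. Take $v=\xi^\perp$, and change the signs of $(k_i,r_i,u_i)$ if necessary.
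\end{proof}

The graphs of $P_x$, $P_x+Q_1$ and $P_x+Q_2$ thus lie near the hyperplane spanned by the graph of $P_x$ and the vector $(0,v)$. The next lemma says that no other plane of the family can cross this hyperplane near $x$ at a definite angle, in suitably rescaled coordinates.

\begin{lemma}\label{lem:rigid}
Suppose $s>\delta$. Let $a,b$ be independent linear forms on $\R^2$, of norm at most $1/\delta$, with $a(v)=1/s$ and $b(v)=0$. Let $Q\in K-P_x$ and $(h,g)=(aQ,bQ)$. If $\|t-t_x\|$, $|h(t)|$ and $|g(t)|$ are all at most $100$ for some $t$, then
\[
\|\nabla g\|_*\lesssim R^{-1}\big(1+\|\nabla h\|_*\big).
\]
\end{lemma}

\begin{proof}
Put $H=\|\nabla h\|_*$, $G=\|\nabla g\|_*$, $(h_i,g_i)=(aQ_i,bQ_i)$ and $S_i=w_i/s\ge1$. From \eqref{flat} and \eqref{span},
\[
\frac{|h_i(t)|}{S_i}+|g_i(t)|\lesssim1,\qquad
\Big\|\frac{\nabla h_i}{S_i}-\frac{\nabla k_i}{w_i}\Big\|_*+\|\nabla g_i\|_*\lesssim\frac1R.
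\]
By John's theorem, there are linear coordinates in which $\|\cdot\|$ is within a factor $2$ of the Euclidean norm. We compute wedge products in these coordinates. Apply \eqref{sv} to $Q$ with coordinates $(h,g)$, and to $Q-Q_i$ with coordinates $((h-h_i)/S_i,\,g-g_i)$. Since $\|\cdot\|_*\le|\cdot|$, we get
\[
|\nabla h\wedge\nabla g|+\Big|\frac{\nabla(h-h_i)}{S_i}\wedge\nabla(g-g_i)\Big|\lesssim\frac{1+H+G}R.
\]
The term $|S_i^{-1}\nabla(h-h_i)\wedge\nabla g_i|$ obeys the same bound. By bilinearity, so does $|S_i^{-1}\nabla h_i\wedge\nabla g|$. On the other hand, \eqref{span} applied to a nonzero $\tau$ with $\nabla g\cdot\tau=0$ shows that this last quantity is $\gtrsim G$ for some $i$. Hence $G\lesssim(1+H+G)/R$, which gives the claim.
\end{proof}

When $s=\delta$, let $v$ be any unit vector. In all cases, define
\[
\Lambda=\{\sigma v+y:\ |\sigma|\le s,\ |y|\le\delta\},\qquad
\cB_x(\lambda)=\{(t,y):\ \|t-t_x\|\le\lambda,\ y-P_x(t)\in\lambda\Lambda\}.
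\]
Then $|\cB_x(\lambda)|=\lambda^4|\cB_x(1)|$. Primes will denote the objects attached to a second point $x'\in E_1$, at the same scale $\delta$.

\begin{lemma}\label{lem:dir}
If $s,s'>\delta$ and $\cB_x(1)\cap\cB_{x'}(1)\ne\emptyset$, then $|v\wedge v'|\min\{s,s'\}\le\delta$.
\end{lemma}

\begin{proof}
Suppose not. Then the basis $(a,b)$ dual to $(sv,s'v')$ consists of forms of norm at most $1/\delta$. Let $(t,y)$ lie in both boxes, and put $Q=P_{x'}-P_x$ and $(h,g)=(aQ,bQ)$. Since $Q(t)\in\Lambda+\Lambda'$, we have $|h(t)|,|g(t)|\le3$. Take $(p,q)$ from \eqref{sv}. Interchanging $x$ and $x'$ if necessary, we may assume $|p|\ge|q|$. Then $\|\nabla h\|_*\le\|\nabla g\|_*+O(1/R)$, and Lemma \ref{lem:rigid} gives
\[
\|\nabla h\|_*+\|\nabla g\|_*\lesssim1/R.
\]

Take $e$ with $|e|=\|e\|=1$. By \eqref{span} at $x'$, there is $j$ with $|\nabla k_j'\cdot e|\ge w_j'/15$. As $|k_j'(t)|\le2w_j'$, the function $k_j'$ vanishes at a point $t_1=t+\lambda e$ with $|\lambda|\le30$. Consider $\tilde Q=Q+Q_j'\in K-P_x$. We have $\|t_1-t_x\|\le31$ and $|a\tilde Q(t_1)|,|b\tilde Q(t_1)|\le8$. Put $\kappa=\|\nabla k_j'\|_*/s'\ge1/15$. By \eqref{flat} and \eqref{span} at $x'$,
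\[
\|\nabla(b\tilde Q)\|_*\ge\kappa-O\Big(\frac{1+\kappa}R\Big),\qquad
\|\nabla(a\tilde Q)\|_*\lesssim\frac{1+\kappa}R.
\]
For large $R$, this contradicts Lemma \ref{lem:rigid} applied to $\tilde Q$ at $t_1$.
\end{proof}

\subsection{The covering argument}

\begin{lemma}\label{lem:engulf}
There are absolute constants $0<\eps_0\le1/3$ and $A\ge1$ with the following property. Let $\delta$ and $E_2$ be as in Lemma \ref{lem:scale}, with $\delta$ small. If $x,x'\in E_2$, $s'\le2s$ and $\cB_x(\eps_0)\cap\cB_{x'}(\eps_0)\ne\emptyset$, then $x'\in\cB_x(A)$.
\end{lemma}

\begin{proof}
We shall use Lemma \ref{lem:scale} for finitely many absolute values of $L$, none of which depends on $\eps_0$. We take $\eps_0\le1/A_L$ for each of them.

Let $(t,y)$ lie in both boxes, and put $Q=P_{x'}-P_x$. If $s=\delta$ or $s'=\delta$, then $s'\le2\delta$. Otherwise $s'|v\wedge v'|\le2\delta$, by Lemma \ref{lem:dir}. In either case $\Lambda'\subset3\Lambda$, so $Q(t)\in4\Lambda$.

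\medskip
\noindent{\bf Claim 1:} $DQ\,\tau\in O(1)\|\tau\|\Lambda$ for all $\tau$.

If $s=\delta$, then $|Q(t)|\le8\delta$, and the claim is Lemma \ref{lem:scale} with $L=8$. If $s>\delta$, put $h=v\cdot Q/s$ and $g=v^\perp\cdot Q/\delta$. Then $|h(t)|\le8$ and $|g(t)|\le4$. By Lemma \ref{lem:rigid}, $\|\nabla g\|_*\le1+\|\nabla h\|_*$, so it suffices to bound $\|\nabla h\|_*$. We may suppose that it is at least $1$. Then $h$ vanishes at a point $t_1$ with $\|t_1-t\|\le8/\|\nabla h\|_*$, and there $|g(t_1)|\le20$. Thus $Q\in\cQ_x(20\delta)$. Since $|Q(t)|\le8s$, Lemma \ref{lem:scale} gives $\|\nabla h\|_*\lesssim1$.

\medskip
\noindent{\bf Claim 2:} The vector $\tau=t_{x'}-t$ satisfies $\|\tau\|\lesssim1$.

We know that $|\tau|\le\|\tau\|'\le1$, so we may assume $N_s(\tau)\ge|\tau|$. Choose $Q_0=ku+ru^\perp\in\cQ_x(\delta)$ with $|\nabla k\cdot\tau|\ge w\|\tau\|/15$. For this we use \eqref{witness} if $s=\delta$, and we take one of $Q_1,Q_2$ if $s>\delta$. In both cases $|u^\perp\cdot z|\le2\delta$ for all $z\in\Lambda$.

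The maps $-Q$ and $Q_0-Q$ belong to $K-P_{x'}$ and differ by $Q_0$. One of them, say $\tilde Q$, therefore satisfies
\[
|u\cdot D\tilde Q\,\tau|\ge w\|\tau\|/30,\qquad|\tilde Q(t)|\le2w+8s\le10w.
\]
So $u\cdot\tilde Q$ vanishes at a point $t_1\in t+\R\tau$ with $\|t_1-t\|\le300$. Claim 1 gives $Q(t_1)\in O(1)\Lambda$. Together with \eqref{flat}, this shows that $|u^\perp\cdot\tilde Q(t_1)|\lesssim\delta$. Hence $\tilde Q\in\cQ_{x'}(L\delta)$ for an absolute $L$. Lemma \ref{lem:scale} at $x'$ now gives
\[
w\|\tau\|/30\le A_L(s'+10w)\|\tau\|'\le12A_Lw,
\]
which proves the claim.

\medskip
The two claims show that $\|t_{x'}-t_x\|\lesssim1$ and $Q(t_{x'})\in O(1)\Lambda$, as required.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:local}]
We first show that, for all small $\delta$,
\begin{equation}\label{half}
|\cB_x(\eps_0)\cap E|\le\tfrac12|\cB_x(\eps_0)|\qquad\text{for every }x\in E_1.
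\end{equation}
Otherwise \eqref{half} fails for boxes $\cB_n$ with centers $x_n\to x$ and scales $\delta_n\to0$. We may assume that the corresponding vectors $e_n$, with $|e_n|=\|e_n\|=1$, converge to some $e$. By \eqref{ssmall}, the sets $\cB_n\cap E$ lie in shrinking neighborhoods of the compact set $Z=E\cap\operatorname{graph}P_x$. Their images under $(t,y)\mapsto t\cdot e_n$ lie in shrinking neighborhoods of $\{t\cdot e:(t,y)\in Z\}$, which is a compact null set by (N). The image of the uniform probability on $\cB_n$ under the same map has a concave density on an interval of length $2\eps_0$, so that density is at most $1/\eps_0$. Hence $|\cB_n\cap E|/|\cB_n|\to0$, a contradiction.

Now fix a small $\delta$ and a set $E_2$ as in Lemma \ref{lem:scale}. Select points $x_1,x_2,\ldots\in E_2$ as follows. At each step, consider the points $x\in E_2$ whose box $\cB_x(\eps_0)$ misses the boxes already selected, and pick one for which $s_x(\delta)$ is at least half the supremum. By \eqref{range}, the volumes of the boxes are bounded below. The boxes lie in $B_3$, so the process stops.

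Let $x'\in E_2$, and let $x_j$ be the first selected point whose box meets that of $x'$. Then $s_{x'}(\delta)\le2s_{x_j}(\delta)$, so $x'\in\cB_{x_j}(A)$ by Lemma \ref{lem:engulf}. Using \eqref{half}, we conclude that
\[
|B_3\setminus E|\ge\frac12\sum_j|\cB_{x_j}(\eps_0)|\ge\frac14\Big(\frac{\eps_0}A\Big)^4|E_1|
\ge\frac14\Big(\frac{\eps_0}A\Big)^4\big(|B_1|-|B_3\setminus E|\big).
\]
This bounds $|B_3\setminus E|$ below by an absolute constant.
\end{proof}

\appendix
\section{A planar compression lemma}

The following form of the Venetian blind construction was used in Section \ref{s:nik}. The proof by digit expansions is in the spirit of Sawyer \cite{Sa}.

\begin{lemma}\label{lem:planar}
Let $I,J$ be disjoint compact intervals, and let $M,\eps>0$. There is a Borel function $p:I\times[-M,M]\to(-\eps,\eps)$ such that all the points
\[
\big(\tau',\ z+p(\tau,z)(\tau'-\tau)\big),\qquad\tau\in I,\quad|z|\le M,\quad\tau'\in J,
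\]
lie in a compact set of area less than $\eps$.
\end{lemma}

\begin{proof}
Here constants may depend on $I,J,M$. By reflection, assume that $J$ lies to the left of $I$. Divide $J$ into $n$ equal parts by points $\theta_0\le\dots\le\theta_n$. Put $\lambda_0\equiv1$, and $\lambda_j(\tau)=\tau-\theta_j$ for $1\le j\le n$. On $I$, these functions lie between two positive constants, and $\lambda_{j-1}/\lambda_j\le1+O(1/n)$ for $j\ge2$.

Given $(\tau,z)$, choose integers $q_0,\dots,q_n$ successively so that
\[
0\le z-\sum_{i=0}^jq_in^{-i-1}\lambda_i(\tau)<n^{-j-1}\lambda_j(\tau)\qquad(0\le j\le n).
\]
Then $q_0,q_1=O(n)$, and $0\le q_j\le n+O(1)$ for $j\ge2$. Since $(1+O(1/n))^n$ is bounded, $(q_0,\dots,q_{j-1})$ takes $O(n^j)$ values, uniformly in $1\le j\le n$. Define
\[
p(\tau,z)=\sum_{i=1}^nq_in^{-i-1}=O(1/n).
\]
Then
\[
z+p(\tau,z)(\tau'-\tau)=\sum_{i=0}^nq_in^{-i-1}\lambda_i(\tau')+O(n^{-n-1}).
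\]
If $\tau'\in[\theta_{j-1},\theta_j]$, then $\lambda_j(\tau')=O(1/n)$, so the terms with $i\ge j$ add up to $O(n^{-j-1})$. Above this interval, our points therefore lie in $O(n^j)$ closed parallelograms of vertical thickness $O(n^{-j-1})$. Summing over $j$, the total area is $O(1/n)$. It remains to take $n$ large.
\end{proof}

\end{document}
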